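# Exact Jackknife Inflation for the Penalized $L_1$ Fit in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust functional linear regression is initialized by a penalized $L_1$ fit, and its theory requires this fit to be stable when one observation is deleted. We determine that stability exactly. Suppose that the eigenvalues of the covariance relative to the penalty are asymptotic to $cj^{-\alpha}$. Then, for every continuous linear functional of the slope, the ratio of the jackknife variance to the true variance converges to $\alpha$, although the fit is asymptotically linear. The factor can be estimated from the interpolated observations, which gives standard errors without density estimation. We assume a model without intercept, and independent errors with more than two moments and a Lipschitz density that is positive at zero. The curves are Gaussian, or more generally have independent symmetric log-concave scores satisfying a log-Sobolev inequality. The smoothing parameter is at most of the rate-optimal order, with effective dimension $o(n^{1/2})$.

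*Key words and phrases:* Efron–Stein inequality, jackknife, least absolute deviations, leave-one-out stability, reproducing kernel Hilbert space.

## 1 Introduction

The functional linear model relates a scalar response $Y$ to a centered random curve $X$ on a compact interval $\mathcal T$ through

$$Y=\int_{\mathcal T}X(t)\beta_0(t)\,dt+\epsilon. \tag{1}$$

Yuan and Cai (2010) studied penalized least squares when $\beta_0$ lies in a reproducing kernel Hilbert space (RKHS) $\mathcal H$, and Shin and Lee (2016) extended their results to outlier-resistant losses. Given independent copies $(x_i,y_i)$, $1\le i\le n$, the robust procedure takes its starting value and its preliminary scale from

$$\hat\beta=\arg\min_{\beta\in\mathcal H}\Big[\frac1n\sum_{i=1}^n\Big|y_i-\int_{\mathcal T}x_i\beta\Big|+\lambda J(\beta)\Big], \tag{2}$$

where $J$ is a quadratic roughness penalty.

Let $\hat\beta_{-i}$ be the minimizer when the $i$th term is removed from (2), and let $\hat\beta_{ij}$ be its conditional expectation given all observations except the $j$th. Write $\|\beta\|_\Gamma^2=E(\int X\beta)^2$. To obtain a $\sqrt n$-consistent scale, Theorem 4 of Shin and Lee (2016), following Müller et al. (2004), requires

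$$E\|\hat\beta_{-i}-\beta_0\|_\Gamma^2=o(n^{-1/2}),\qquad S_n:=\frac1n\sum_{i,j}E\|\hat\beta_{-i}-\hat\beta_{ij}\|_\Gamma^2=o(1). \tag{3}$$

They bound $S_n$ for least squares, where the fit is linear in the responses, and argue by analogy for (2). This raises the question of the present paper: when one observation is deleted, does the $L_1$ fit move as its linear approximation does?

Up to the factor $n/(n-1)$, $S_n$ is an expected jackknife variance (Efron and Stein, 1981). The jackknife is inconsistent for the sample median, where its ratio to the variance has a random limit (Efron, 1982). The usual remedy is to delete many observations at a time (Shao and Wu, 1989). For smooth estimating equations with $p$ parameters, Lin et al. (2024) proved consistency when $p^{3/2}/n\to0$. When $p$ is proportional to $n$, El Karoui and Purdom (2018) found the inflation factor $(1-p/n)^{-1}$ for least squares and observed far larger factors for $L_1$ regression in simulations. The preprint [23] finds exceptional behavior of cross-validation for the $L_1$ fit in that regime.

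For functional quantile regression, convergence rates and Bahadur representations are available (e.g., Kato, 2012; Sang et al., 2022), but they do not resolve the effect of a single observation. The stability bound of Bousquet and Elisseeff (2002), where it applies, gives $S_n=O(n^{-1}\lambda^{-2})$, which diverges at the rate-optimal $\lambda$.

Under assumptions (A1)–(A4) below, we show that (3) holds but that the linear approximation gives the wrong constant. The jackknife overestimates the variance of every continuous linear functional by the same nonrandom factor. For eigenvalues asymptotic to a power law, this factor tends to the decay exponent, which is $2(r+s)$ in the notation of Shin and Lee. The limit does not depend on the distributions of the errors and scores, and it persists although the effective dimension is negligible compared with $n$. To our knowledge, the limit of the jackknife has not previously been determined for a nonsmooth penalized fit in an infinite-dimensional model.

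Section 2 introduces the jackknife and its correction. Section 3 states the asymptotic results, and Section 4 contains the proofs.

## 2 The $L_1$ Fit and Its Jackknife

Let $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ have a continuous reproducing kernel, with $\dim\mathcal H_0=L<\infty$. Let $J(\beta)=\|P_1\beta\|_{\mathcal H}^2$, where $P_1$ is the projection onto $\mathcal H_1$. We suppose that $\beta_0\in\mathcal H$, that $E\int X^2<\infty$, and that $\|\cdot\|_\Gamma$ is a norm on $\mathcal H$.

By simultaneous diagonalization (Yuan and Cai, 2010), $\mathcal H$ has a basis $\omega_1,\omega_2,\dots$ such that

$$\Big\|\sum_ju_j\omega_j\Big\|_\Gamma^2=\sum_ju_j^2,\qquad J\Big(\sum_ju_j\omega_j\Big)=\sum_ju_j^2/\gamma_j .$$

Here $\gamma_j$ is nonincreasing, and $\gamma_j=\infty$ for $j\le L$. The *scores* $z_{ij}=\int x_i\omega_j$ have mean zero and variance one. With $f_0$ the density of $\epsilon$ at zero, put

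$$A_j=\Big(1+\frac{\lambda}{f_0\gamma_j}\Big)^{-1},\qquad d_1=\sum_jA_j,\qquad d_2=\sum_jA_j^2,\qquad \Lambda=\frac{d_1}{d_1-d_2}.$$

For $\beta_0=\sum_j\theta_j\omega_j$, the smoothed slope is $\beta_\lambda=\sum_jA_j\theta_j\omega_j$.

Let $\ell$ be a nonzero continuous linear functional on $\mathcal H$, such as $\beta(t)$ or $\int x\beta$ for a given curve $x$. Write $a_j=\ell(\omega_j)$ and define

$$V(\ell)=\frac{1}{4nf_0^2}\sum_jA_j^2a_j^2,\qquad \hat V(\ell)=\frac{n-1}{n}\sum_{i=1}^n\Big\{\ell(\hat\beta_{-i})-\frac1n\sum_{k=1}^n\ell(\hat\beta_{-k})\Big\}^2 .$$

The second quantity is the jackknife estimate of variance.

The factor $\Lambda$ can be estimated from the fit. Let $\hat{\mathcal E}$ be the set of observations with zero residual. For $i,k\in\hat{\mathcal E}$, let $\Sigma_{ik}=\iint x_i(s)K_1(s,t)x_k(t)\,ds\,dt$, where $K_1$ is the kernel of $\mathcal H_1$. Let the columns of $U$ be an orthonormal basis of the vectors $c$ such that $\sum_{i\in\hat{\mathcal E}}c_i\int x_i\beta=0$ for all $\beta\in\mathcal H_0$. We set

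$$\hat\Lambda=|\hat{\mathcal E}|\,\frac{\operatorname{tr}\{(U^T\Sigma U)^{-2}\}}{[\operatorname{tr}\{(U^T\Sigma U)^{-1}\}]^2}, \tag{4}$$

with $\hat\Lambda=1$ if $|\hat{\mathcal E}|\le L$.

## 3 Asymptotic Properties

We use the following assumptions.

(A1) The error $\epsilon$ is independent of $X$ and has a bounded Lipschitz density $f$ with $f_0=f(0)>0$. Also $E|\epsilon|^q<\infty$ for some $q>2$.

(A2) $\gamma_j\asymp j^{-\alpha}$ for $j>L$, where $\alpha>1$.

(A3) The scores $z_{11},z_{12},\dots$ are independent and have symmetric log-concave densities. They satisfy the log-Sobolev inequality $\operatorname{Ent}\{g(z_{1j})^2\}\le CE\{g'(z_{1j})^2\}$ with a common constant $C$.

(A4) $\lambda$ is nonrandom, $\lambda=O(n^{-\alpha/(\alpha+1)})$ and $n^{\alpha/2}\lambda\to\infty$.

The eigenvalue conditions of Shin and Lee (2016) give (A2) with $\alpha=2(r+s)$, and (A4) includes their choice of $\lambda$. Assumption (A3) holds for every Gaussian process, whatever the kernel. It also holds for independent uniform Karhunen–Loève scores when $L=0$ and the kernel and covariance share their eigenfunctions. Because the scores are symmetric, no centering condition on $\epsilon$ is needed. Under (A2) and (A4), $d_1\asymp\lambda^{-1/\alpha}=o(n^{1/2})$, and $\Lambda$ is bounded away from both $1$ and $\infty$.

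The first theorem is of a familiar type and identifies the true variance.

**Theorem 1** *Under (A1)–(A4),*

$$\ell(\hat\beta)-\ell(\beta_\lambda)=\frac1{2nf_0}\sum_{i=1}^n\operatorname{sign}(\epsilon_i)\sum_jA_ja_jz_{ij}+R_n(\ell),\qquad \sup_\ell\frac{ER_n(\ell)^2}{V(\ell)}\to0 .$$

*In particular, $\operatorname{Var}\ell(\hat\beta)/V(\ell)\to1$ uniformly in $\ell$.*

The leading term is a sample mean, for which the jackknife is consistent. Our main result shows that the remainder, though negligible in variance, is not negligible for the jackknife.

**Theorem 2** *Under (A1)–(A4),*

$$\sup_\ell E\Big|\frac{\hat V(\ell)}{\operatorname{Var}\ell(\hat\beta)}-\Lambda\Big|\to0 .$$

*If $j^\alpha\gamma_j$ converges, then $\Lambda\to\alpha$.*

For illustration, let $X$ be Brownian motion on $[0,1]$, $\mathcal H=W_2^m$ and $J(\beta)=\int(\beta^{(m)})^2$. With $g(t)=\int_t^1\beta$, the two quadratic forms are $\int g^2$ and $\int(g^{(m+1)})^2$. Comparison with periodic boundary conditions gives $(\pi j)^{2m+2}\gamma_j\to1$. For the usual choice $m=2$, the jackknife variance is therefore asymptotically six times too large.

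**Remark.** The mechanism is as follows. The fit interpolates about $d_1$ observations, and deleting one observation leaves almost all of them interpolated. At this scale the fit responds like a minimum-norm interpolator on $d_1$ random curves. The ratio $d_1/(d_1-d_2)$ is known from the risk of such interpolators (Bach, 2024; Cheng and Montanari, 2024), and its limit $\alpha$ is the "tempered overfitting" constant of Mallinar et al. (2022). The difficulty here is that the interpolated curves are selected by the fit itself.

We can now evaluate the quantities in (3).

**Theorem 3** *Under (A1)–(A4), $E\|\hat\beta_{-i}-\beta_0\|_\Gamma^2=O(d_1/n)$ and*

$$S_n=\{\Lambda+o(1)\}\frac{d_2}{4nf_0^2}=\{\Lambda+o(1)\}\,E\|\hat\beta-E\hat\beta\|_\Gamma^2 .$$

*In particular, both conditions in (3) hold for the $L_1$ fit.*

Since the inflation is nonrandom, it can be divided out.

**Theorem 4** *Under (A1)–(A4), $|\hat{\mathcal E}|/d_1\to1$ and $\hat\Lambda-\Lambda\to0$ in probability. For every sequence $\ell=\ell_n$ of nonrandom nonzero continuous linear functionals,*

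$$\frac{\ell(\hat\beta)-\ell(\beta_\lambda)}{\{\hat V(\ell)/\hat\Lambda\}^{1/2}}\ \xrightarrow{d}\ N(0,1).$$

**Remark.** By the Cauchy–Schwarz inequality, $\{\ell(\beta_\lambda-\beta_0)\}^2\le(\lambda/f_0)J(\beta_0)\sum_jA_ja_j^2$. Hence $\beta_\lambda$ may be replaced by $\beta_0$ in Theorem 4 if $n\lambda\to0$ and $\sum_jA_ja_j^2=O(\sum_jA_j^2a_j^2)$. Such undersmoothing is compatible with (A4) when $\alpha>2$. The theorems do not cover an intercept or a data-driven $\lambda$.

## 4 Proofs

### 4.1 Conventions and standard tools

Write $d=d_1$. Assumptions (A2) and (A4) give

$$n\lambda=O(d),\qquad d^2=o(n),\qquad d\ge cn^{1/(\alpha+1)},\qquad d_2\asymp d-d_2\asymp d.$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$. In such statements $o(\cdot)$ denotes a nonrandom sequence. We say that $W_n\to0$ *exponentially* if, for each $\delta>0$, there is $c_\delta>0$ with $P(|W_n|>\delta)\le e^{-c_\delta d}$ for large $n$. Letting $\delta$ decrease slowly then gives $W_n=o(1)$ w.o.p.

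We use four standard facts.

(F1) A 1-Lipschitz function $\phi$ of finitely many scores satisfies $P(|\phi-E\phi|>t)\le2e^{-ct^2}$. For locally Lipschitz $\phi$, $\operatorname{Var}\phi\le CE|\nabla\phi|^2$ (Ledoux, 2001, Chapter 5).

(F2) For a score vector $z$ and a fixed matrix $R$, $P(|z^TRz-\operatorname{tr}R|>t)\le2\exp\{-c\min(t^2/\|R\|_F^2,\,t/\|R\|)\}$ (Rudelson and Vershynin, 2013).

(F3) An $N\times k$ matrix of distinct scores has smallest singular value at least $\sqrt N-C\sqrt k-t$, with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012, Theorem 5.39).

(F4) Let $H(u)=\sum_i\phi_i(z_i^Tu)$, where the pairs $(\phi_i,z_i)$ are independent and $\phi_i$ is 1-Lipschitz with $\phi_i(0)=0$. For convex increasing $\Phi$ and independent random signs, $E\Phi(\frac14\sup_u|H-EH|)\le E\Phi(\sup_u|\sum_i\pm z_i^Tu|)$. This is symmetrization followed by contraction (Ledoux and Talagrand, 1991, Theorem 4.12).

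### 4.2 Reduction to finitely many coordinates

Write $\beta-\beta_0=\sum_ju_j\omega_j$, and put

$$\nu=2nf_0,\qquad B=\operatorname{diag}\{\lambda/(f_0\gamma_j)\},\qquad A=(I+B)^{-1},\qquad b=-\nu B\theta,\qquad |u|_A^2=u^T(I+B)u .$$

Then $B_j\asymp(j/d)^\alpha$ for $j>L$, and $|A^{1/2}b|^2\le Cn^2\lambda\le Cnd$. Up to an additive constant, $n$ times the criterion in (2) is

$$F_b(u)=\sum_i|\epsilon_i-z_i^Tu|+\tfrac\nu2u^TBu-b^Tu .$$

*Moments.* The inequality $F_b(u)\le F_b(0)$ implies

$$\sum_i|z_i^Tu|+\tfrac\nu4u^TBu\le2\sum_i|\epsilon_i|+Cd .$$

This bounds $\sum_{j>L}u_j^2/\gamma_j$. It then bounds the first $L$ coordinates, after division by the smallest singular value of the $n\times L$ matrix of corresponding scores. That matrix contains $\lfloor n/L\rfloor$ independent square blocks, each with $P(\sigma_{\min}\le t)\le Ct$ because the scores have log-concave densities. Thus a minimizer exists, and $E|u|^q\le n^C$ for large $n$.

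*Uniqueness.* Two distinct minimizers would differ by an element of $\mathcal H_0$, and every absolute residual would be affine between them. Fewer than $L$ observations could then be interpolated at their midpoint. Stationarity in $\mathcal H_0$ would force a signed sum of the other vectors $(z_{i1},\dots,z_{iL})$ into the span of the interpolated ones. This has probability zero.

*Truncation.* Restrict $u$ to its first $p\ge n$ coordinates, and replace $B_1,\dots,B_L$ by $1/p$, keeping $b$. For fixed $n$, the resulting minimizers form a bounded minimizing sequence for $F_b$ as $p\to\infty$. They therefore converge weakly in $\mathcal H$ to the original minimizer. The moment bound holds uniformly in $p$.

In the truncated problem the matrix $Z$ with rows $z_i^T$ has full row rank almost surely. The minimizer $u=u(b)$ is characterized by

$$\nu Bu=b+Z^T\psi,\qquad |\psi_i|\le1,\qquad \psi_i=\operatorname{sign}(\hat\epsilon_i)\ \text{ if }\ \hat\epsilon_i:=\epsilon_i-z_i^Tu\ne0 . \tag{5}$$

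Both $u$ and $\psi$ are continuous in $b$. Let $\mathcal E=\{i:\hat\epsilon_i=0\}$.

To prove statements uniform in $\ell$, it suffices to treat an arbitrary sequence $\ell_n$. Rescale it so that $e=Aa$ has unit length. Then $V=n/\nu^2$, and (5) gives

$$\nu\,\ell(\hat\beta-\beta_\lambda)=\nu a^Tu-e^Tb=\nu e^Tu+\sum_i\psi_ie^Tz_i . \tag{6}$$

The $L^q$ norm of (6) is at most $n^C$, uniformly in $p$. This has two consequences. First, the functionals of the truncated fits, including the leave-one-out fits, converge in $L^2$ as $p\to\infty$. We may therefore work in the truncated problem with $p=p(n)$ as large as we wish. Second, complements of events that hold w.o.p. may be ignored in second moments.

The results of Sections 4.3–4.6 remain valid when a bounded number of observations is removed and $\nu,B,b$ are kept. We write $Z_S$ for the rows of $Z$ indexed by $S$.

### 4.3 Localization

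Observations with large errors enter the criterion linearly, as in the preprocessing of Portnoy and Koenker (1997). For a large constant $C_0$, let

$$r_n=C_0\sqrt{d/n},\qquad \tau_n=4\sqrt d\,r_n\to0,\qquad \mathcal I=\{i:|\epsilon_i|\le\tau_n\},\qquad \zeta=\sum_{i\notin\mathcal I}\operatorname{sign}(\epsilon_i)z_i .$$

**Lemma 1** *There is an event $\Omega$, holding w.o.p., on which $|\mathcal I|=\{1+o(1)\}nP(|\epsilon|\le\tau_n)$ and*

$$\max_i|A^{1/2}z_i|\le2\sqrt d,\qquad \|Z_SA^{1/2}\|^2\le C(d+|S|\log n)\ \text{ for all }S, \tag{7}$$

$$|u|_A\le r_n,\qquad \big|A^{1/2}\{\nu(I+B)u-b-\zeta\}\big|=o(\sqrt{nd}). \tag{8}$$

*In particular, $\max_i|z_i^Tu|\le\tau_n/2$ and $\mathcal E\subset\mathcal I$ on $\Omega$.*

*Proof.* The claim about $|\mathcal I|$ is a binomial tail bound. For a unit vector $y$, $|A^{1/2}Z_S^Ty|$ is 1-Lipschitz in $Z_S$ and has mean at most $\sqrt d$. By (F1) and a net argument,

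$$P\{\|Z_SA^{1/2}\|>C(\sqrt d+|S|^{1/2}+t)\}\le2e^{-t^2}. \tag{9}$$

Union bounds give (7). Likewise $|A^{1/2}\zeta|\le2\sqrt{nd}$ w.o.p. Hence $\bar u=A(b+\zeta)/\nu$ satisfies $|\bar u|_A\le r_n/2$ if $C_0$ is large.

On the ball $|x|_A\le r_n$, (7) gives

$$F_b(x)-F_b(0)=H(x)+\tfrac\nu2x^TBx-(b+\zeta)^Tx,\qquad H(x)=\sum_{i\in\mathcal I}(|\epsilon_i-z_i^Tx|-|\epsilon_i|).$$

Condition on $\mathcal I$. By (F4) with an exponential $\Phi$, and (F1), the supremum of $|H-EH|$ over the ball is at most $Cr_n(|\mathcal I|d)^{1/2}=o(d)$ with probability at least $1-e^{-d}$.

By symmetry of $z_i$, each summand of $H$ has the same mean as $(|z_i^Tx|-|\epsilon_i|)_+$. The quantity $E[(|t|-|\epsilon|)_+;|\epsilon|\le\tau_n]$ equals $\{f_0+o(1)\}t^2$ for $|t|\le\tau_n$, and is always at most $Ct^2$. Moreover $E[(z_i^Tx)^2;|z_i^Tx|>\tau_n]\le C|x|^2/d$. Thus $EH(x)=\frac\nu2|x|^2+o(d)$, and uniformly on the ball

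$$F_b(x)-F_b(0)=\tfrac\nu2(|x-\bar u|_A^2-|\bar u|_A^2)+o(d).$$

Convexity gives $|u-\bar u|_A=o(\sqrt{d/n})$, which proves (8). ∎

### 4.4 Interpolation on a nonrandom set

For a set $S$ of observations, define

$$M_S=(Z_SB^{-1}Z_S^T)^{-1},\qquad G_S=B^{-1}-B^{-1}Z_S^TM_SZ_SB^{-1},\qquad v_S=G_Sa,\qquad \Lambda_S=\frac{|S|\operatorname{tr}M_S^2}{(\operatorname{tr}M_S)^2}.$$

Thus $G_Sh$ minimizes $\frac12x^TBx-h^Tx$ subject to $Z_Sx=0$. With $Q=Z_SA^{1/2}/\sqrt d$ and suitable fixed constants, call $S$ *regular* if

$$\|Q\|\le C,\qquad |Q^Ty|\ge c|y|\ \text{ for all }y,\qquad x^T(I-A)x\ge c|x|^2\ \text{ on }\ker Q,\qquad |Z_Se|\le C\sqrt d. \tag{10}$$

The next lemma is a standard leave-one-out calculation for random matrices, with the exponential bounds that we need.

**Lemma 2** *Let $S,S'$ be nonrandom, with $|S|=d+o(d)$ and $|S\triangle S'|=o(d)$. Then $S$ is regular with probability at least $1-e^{-cd}$. Moreover $|v_S-v_{S'}|$, $|v_S|^2-\Lambda$ and $\Lambda_S-\Lambda$ tend to zero exponentially, with constants that do not depend on the sequences $S,S',e$.*

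*Proof.* Put $k=|S|$, and drop the subscript $S$ where possible.

*Step 1: regularity.* The first and last bounds in (10) follow from (9) and (F1). For the second, apply (F3) to the transpose of the first $\lceil C'd\rceil$ columns of $Z_S$, with $C'$ large. On these columns $A_j\ge c$.

For the third, split $x=x'+x''$ at coordinate $\lfloor c'd\rfloor$, with $c'$ small. By (F3), $|Qx'|\ge c|x'|$, so $Qx=0$ implies $|x'|\le C|x''|$. The bound follows because $1-A_j\ge c$ for $j>c'd$.

*Step 2: concentration.* By (10), the matrix

$$\mathcal K=\begin{pmatrix}I-A&Q^T\\Q&0\end{pmatrix}$$

has a bounded inverse. Indeed, in solving $\mathcal K(x,y)=g$, one bounds in turn the component of $x$ orthogonal to $\ker Q$, the component in $\ker Q$, and $y$.

Let $\mu$ be the multiplier in $Bv+Z_S^T\mu=a$, and let $N=B^{-1}Z_S^TM$. Direct calculation gives

$$\mathcal K\begin{pmatrix}A^{-1/2}(v-e)\\ \sqrt d\,\mu\end{pmatrix}=\begin{pmatrix}A^{1/2}e\\-Z_Se/\sqrt d\end{pmatrix},\qquad \mathcal K^{-1}=\begin{pmatrix}A^{-1/2}GA^{-1/2}&\sqrt d\,A^{-1/2}N\\ \sqrt d\,N^TA^{-1/2}&-dM\end{pmatrix}. \tag{11}$$

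On the regular set, therefore, $|v|^2$, $d^{-1}\operatorname{tr}G$, $\operatorname{tr}M$ and $d\operatorname{tr}M^2$ are bounded. By the resolvent identity they are $Cd^{-1/2}$-Lipschitz functions of $Z_S$ there. Extending them to Lipschitz functions everywhere and using (F1), we see that each differs from a nonrandom sequence by a term tending to zero exponentially. It remains only to find their limits in probability.

If $S\subset S'$, subtracting the two linear systems in (11) gives

$$|v_{S'}-v_S|\le Cd^{-1/2}|Z_{S'\setminus S}v_S| .$$

Conditionally on $Z_S$, (F1) shows that this tends to zero exponentially. For general $S'$, pass through $S\cap S'$.

*Step 3: traces.* Use the subscript $i$ for $S\setminus\{i\}$, and put $t_i=z_i^TG_iz_i$. Releasing the $i$th constraint gives

$$v=v_i-\mu_iG_iz_i,\qquad \mu_i=\frac{z_i^Tv_i}{t_i},\qquad BG=I-\sum_{i\in S}\frac{z_iz_i^TG_i}{t_i}. \tag{12}$$

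With probability tending to one, all the sets $S\setminus\{i\}$ are regular. Then $G_i\preceq CA$, and $G_i-G$ has rank one. By (F2), for any nonrandom $R$ of bounded norm,

$$\max_i|z_i^TG_iRz_i-\operatorname{tr}(GR)|=o_P(d). \tag{13}$$

Eigenvalue interlacing gives $\operatorname{tr}G\ge\sum_{j>k}B_j^{-1}\ge cd$. So a median $\bar t$ of $\operatorname{tr}G$ is of order $d$, and $\vartheta=k/\bar t$ is of order one.

Multiply the last identity in (12) by $R=R_0(B+\vartheta I)^{-1}$, where $R_0$ is $I$ or $A$, and take traces. By (13),

$$\operatorname{tr}(R_0G)=\operatorname{tr}\{R_0(B+\vartheta I)^{-1}\}+o_P(d).$$

The choice $R_0=I$ yields $k=\sum_j\vartheta/(B_j+\vartheta)+o(d)$. The sum equals $d$ at $\vartheta=1$, and its derivative is at least $cd$ on bounded intervals. Hence $\vartheta\to1$. Uniformly in $i$, we obtain

$$t_i=d+o_P(d),\qquad z_i^TAG_iz_i=d_2+o_P(d). \tag{14}$$

*Step 4: the length of $v$.* The equation for $v$ can be written $v-e=A(v-Z_S^T\mu)$. Multiplying by $(v+e)^T$ and using (12),

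$$|v|^2-1=(v+e)^TAv-\sum_i\mu_iz_i^TA(v_i+e)+\sum_i\mu_i^2z_i^TAG_iz_i .$$

Put $y_i=(d_2/d)v_i-A(v_i+e)$. By (14), and since $\max_i|v_i-v|=o_P(1)$ by Step 2,

$$(1-d_2/d)|v|^2-1=\Xi+o_P(1),\qquad \Xi=\frac1k\sum_i1\{S\setminus\{i\}\text{ regular}\}\big\{(z_i^Tv_i)(z_i^Ty_i)-v_i^Ty_i\big\}.$$

The variable $\Xi$ has mean zero and bounded second moment. By Step 2 it is within $o_P(1)$ of a nonrandom sequence, which must therefore tend to zero. Thus $|v|^2=\Lambda+o_P(1)$.

*Step 5: the ratio $\Lambda_S$.* Apply Step 4 with $e$ equal to each coordinate vector $e_j$. Under the first three bounds in (10), the corresponding vector $v$ has length at most $C(1+|Z_Se_j|/\sqrt d)$, which gives uniform integrability. Summing with weights $A_j^2$ yields $\operatorname{tr}G^2=\Lambda d_2+o_P(d)$.

The columns of $N$ are $G_iz_i/t_i$. By (F2) and (14),

$$\|N\|_F^2=\Lambda d_2/d+o_P(1)=\Lambda-1+o_P(1).$$

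Block inversion gives $M_{ii}=1/t_i$ and $\sum_lM_{il}^2=t_i^{-2}(1+|N_i^Tz_i|^2)$. Since $\|N_i\|\le Cd^{-1/2}$, (F2) shows that $d^2\sum_lM_{il}^2=\Lambda+o_P(1)$. These variables are exchangeable in $i$ and bounded on the regular set. Hence $\operatorname{tr}M=1+o_P(1)$ and $d\operatorname{tr}M^2=\Lambda+o_P(1)$. ∎

### 4.5 The set selected by the fit

We now show that selection by the fit increases probabilities by too little to overcome the exponential bounds of Lemma 2. The change of variables is the one behind the finite-sample density of Koenker and Bassett (1978). The determinantal weight that it produces also appears in the surrogate design of Dereziński et al. (2020).

Let $\pi_k$ be the probability that a sum of independent Bernoulli$(A_j)$ variables equals $k$. This sum has mean $d$.

**Lemma 3** *Fix a value of $\mathcal I$ compatible with $\Omega$. For each $S\subset\mathcal I$ with $|S|=k$, let $\mathcal A_S$ be a set of values of $(Z_{\mathcal I},\psi_S)$. Suppose that $\mathcal A_S$ has probability at most $\eta$ when $\psi_S$ is replaced by an independent uniform vector on $[-1,1]^k$. Then, uniformly in $k$,*

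$$P\{\Omega,\ |\mathcal E|=k,\ (Z_{\mathcal I},\psi_{\mathcal E})\in\mathcal A_{\mathcal E}\mid\mathcal I\}\le e^{o(d+k)}\pi_k\,\eta^{1/2}.$$

*Proof.* Put $n'=|\mathcal I|$. Fix $S$, and condition also on $Z_{\mathcal I}$ and $\epsilon_{\mathcal I\setminus S}$. Then $\epsilon_S$ has density at most $[\{1+o(1)\}\nu/(2n')]^k$. Independently, $\zeta$ has a product density $g=\prod_jg_j$. Each $g_j$ is symmetric and log-concave with variance at least $n/2$, so $g_j\le Cn^{-1/2}$.

Let $W(u)=\sum_{i\in\mathcal I\setminus S}\operatorname{sign}(\epsilon_i-z_i^Tu)z_i$. On $\Omega\cap\{\mathcal E=S\}$, (5) says that

$$\epsilon_S=Z_Su,\qquad \zeta=\nu Bu-b-W(u)-Z_S^T\psi_S . \tag{15}$$

This map from $(u,\psi_S)$ to $(\epsilon_S,\zeta)$ is piecewise affine, with Jacobian

$$\nu^{p-k}\det B\,\det(Z_SB^{-1}Z_S^T).$$

We claim that, for fixed $\psi_S$ and with $\zeta$ given by (15),

$$\int g(\zeta)\,1\{(8)\text{ holds}\}\,du\le e^{o(d)}\nu^{-p}/\det(I+B). \tag{16}$$

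Let $\kappa\to\infty$ slowly. Use a prime for the first $j_0=\lceil\kappa d\rceil$ coordinates and a double prime for the others. Since $A_{j_0}\ge c\kappa^{-\alpha}$, (8) puts $\zeta'$ within distance $\varrho$ of $x=\nu(I+B')u'-b'$, where $\varrho^2=o(\kappa^\alpha nd)$. With $t=\kappa^4/n$, it follows that

$$\prod_{j\le j_0}g_j(\zeta_j)\le e^{t\varrho^2}\prod_{j\le j_0}\tilde g_j(x_j),\qquad \tilde g_j(x)=\sup_yg_j(x+y)e^{-ty^2}.$$

The right side depends only on $u'$. The level sets of $g_j$ are intervals, so integrating over levels gives

$$\int\tilde g_j\le1+g_j(0)\sqrt{\pi/t}\le1+C\kappa^{-2}.$$

If $\kappa$ grows slowly enough, the integral of that right side over $u'$ is at most $e^{o(d)}/\det\{\nu(I+B')\}$.

For fixed $u'$, the map $u''\mapsto\zeta''$ is strictly monotone, because $-W$ is a subgradient of a convex function. It is therefore injective. It is also piecewise affine with linear part $\nu B''$, so

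$$\int\prod_{j>j_0}g_j(\zeta_j)\,du''\le1/\det(\nu B'').$$

Finally, $\det(I+B'')/\det B''\le\exp(\sum_{j>j_0}B_j^{-1})\le\exp(C\kappa^{1-\alpha}d)=e^{o(d)}$. This proves (16).

By change of variables, the conditional probability of $\Omega\cap\{\mathcal E=S,\ \psi_S\in\mathcal B\}$ is thus at most

$$e^{o(d+k)}\,\frac{\operatorname{vol}(\mathcal B)}{2^k}\,\frac{\det(Z_SB^{-1}Z_S^T)}{(n')^k\det(I+B^{-1})}. \tag{17}$$

The squared determinant of a $k\times k$ submatrix of $Z_S$ is the product of the squared distances of its rows from the spans of the preceding rows. By (F1), the factor with codimension $j$ has conditional mean $j$ and conditional variance at most $Cj$. The squared determinant therefore has $L^2$ norm at most $k!(k+1)^C$. The Cauchy–Binet formula and Minkowski's inequality give

$$\|\det(Z_SB^{-1}Z_S^T)\|_{L^2}\le k!\,(k+1)^C\,\pi_k\det(I+B^{-1}).$$

Average (17) over $Z_{\mathcal I}$ using the Cauchy–Schwarz inequality, and sum over the at most $(n')^k/k!$ sets $S$. ∎

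### 4.6 Response to a small perturbation

Adding observation $i$ to a sample has the same effect on the fit as replacing $b$ by $b+\psi_iz_i$. The next result treats all perturbations of this size at once. It uses the piecewise linearity of the fit, familiar from Li et al. (2007).

**Proposition 1** *Fix $C_1$. Let $\mathcal U=\{h:|A^{1/2}h|\le C_1\sqrt d\}$ and $w(h)=\nu\{u(b+h)-u(b)\}$. The following hold w.o.p.*

(a) *$\mathcal E$ is regular, $|\mathcal E|=d+o(d)$ and $|v_{\mathcal E}|^2=\Lambda+o(1)$.*

(b) *For all $h\in\mathcal U$, $|w(h)|_A\le C\sqrt d$ and $|a^Tw(h)|\le|e^Th|+C\sqrt d$.*

(c) *The function $\rho(h)=a^Tw(h)-v_{\mathcal E}^Th$ has Euclidean Lipschitz constant $o(1)$ on $\mathcal U$.*

*Proof.* *Step 1: few observations are close to changing status.* For $|k-d|>\delta d$, Chernoff's bound gives $\pi_k\le e^{-c_\delta(d+k)}$. For $k\le2d$, a uniform vector on $[-1,1]^k$ has more than $\delta d$ coordinates of modulus above $1-d^{-1/4}$ with probability at most $4^dd^{-\delta d/4}$. By Lemma 3 there is $\delta_n\to0$, with $\delta_n\ge d^{-1/4}$, such that w.o.p.

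$$\big||\mathcal E|-d\big|\le\delta_nd,\qquad \#\{i\in\mathcal E:|\psi_i|>1-d^{-1/4}\}\le\delta_nd . \tag{18}$$

Next condition on $Z$, $\mathcal E$, $\epsilon_{\mathcal E}$ and the signs of the nonzero residuals. These determine $u$. By (5), the remaining errors are independent, each restricted to one side of $z_i^Tu$. Their conditional densities are bounded when $\max_i|z_i^Tu|\le\tau_n$. A binomial bound gives, w.o.p.,

$$\#\{i:0<|\hat\epsilon_i|\le d^{3/4}/\nu\}\le Cd^{3/4}. \tag{19}$$

*Step 2: nearby sets.* Call $S'\subset\mathcal I$ a *neighbor* of $S$ if $|S\setminus S'|\le2\delta_nd$ and $|S'\setminus S|\le d^{4/5}$. A set of size at most $2d$ has $e^{o(d)}$ neighbors. For nonrandom $S$, the bounds of Lemma 2 therefore survive a union bound over its neighbors. Lemma 3 transfers them to $\mathcal E$. Thus, w.o.p., every neighbor $S$ of $\mathcal E$ is regular and satisfies

$$|v_S-v_{\mathcal E}|=o(1),\qquad |v_S|^2=\Lambda+o(1),\qquad \Lambda_S=\Lambda+o(1). \tag{20}$$

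This proves (a). The rest of the argument is deterministic.

*Step 3: the perturbed fit.* For $h\in\mathcal U$, write $w=w(h)$ and $\chi=\psi(b+h)-\psi(b)$, and let $\mathcal E(h)$ be the new interpolated set. By (5) and the monotonicity of the sign function,

$$Bw=h+Z^T\chi,\qquad \chi^TZw\le0 . \tag{21}$$

Put $\Theta(h)=\max(|w|_A/\sqrt d,\ |\chi|)$, and suppose for the moment that $\Theta(h)\le\log n$.

An index that leaves $\mathcal E$ has $|\psi_i|>1-d^{-1/4}$ or $|\chi_i|\ge d^{-1/4}$. By (18), $|\mathcal E\setminus\mathcal E(h)|\le2\delta_nd$.

Let $\mathcal N=\{i\notin\mathcal E:|\hat\epsilon_i|\le|z_i^Tw|/\nu\}$. The set $\mathcal E\cup\mathcal N$ contains $\mathcal E(h)$ and the support of $\chi$. By (7), $\mathcal N\subset\mathcal I$. Also by (7), fewer than $\lceil d^{3/4}\rceil$ indices have $|z_i^Tw|>d^{3/4}$, since otherwise $d^{9/4}\le Cd^2\log^2n$. Together with (19), this gives $|\mathcal N|\le Cd^{3/4}$.

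It follows that $\mathcal E(h)$, $\mathcal E\cap\mathcal E(h)$ and $\mathcal E\cup\mathcal N$ are neighbors of $\mathcal E$. Since $z_i^Tw=0$ on $\mathcal E\cap\mathcal E(h)$, regularity and (21) give

$$c|w|_A^2\le w^TBw\le|A^{1/2}h|\,|w|_A,\qquad c\sqrt d\,|\chi|\le|A^{1/2}Z^T\chi|\le|w|_A+|A^{1/2}h| .$$

Thus $\Theta(h)\le\log n$ implies $\Theta(h)\le C$. As $\Theta$ is continuous on the convex set $\mathcal U$ and $\Theta(0)=0$, we have $\Theta\le C$ throughout $\mathcal U$. The identity $a^Tw=e^Tw+e^Th+\chi^TZe$ now proves (b).

Along a segment in $\mathcal U$, each pattern of residual signs occupies an interval. On that interval $w$ is affine with linear part $G_{\mathcal E(h)}$. The Lipschitz constant of $\rho$ is therefore at most $\sup_{h\in\mathcal U}|v_{\mathcal E(h)}-v_{\mathcal E}|$, and (20) proves (c). ∎

### 4.7 Proofs of the theorems

Write $u_{-i}$ and $u_{-ij}$ for the fits without the indicated observations.

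**Proof of Theorem 1.** The fit is monotone in $b$, so $\psi_iz_i^T(u-u_{-i})\ge0$. Hence $\psi_i=\operatorname{sign}(\epsilon_i-z_i^Tu_{-i})$ for $i\notin\mathcal E$, a link also exploited by Gibbs et al. (2025). By regularity, $\sum_{i\in\mathcal E}|e^Tz_i|\le Cd=o(\sqrt n)$ w.o.p. In view of (6), it suffices to show that

$$\nu e^Tu+\sum_i\phi_i(u_{-i})=o(\sqrt n)\ \text{ in }L^2,\qquad \phi_i(x)=\{\operatorname{sign}(\epsilon_i-z_i^Tx)-\operatorname{sign}(\epsilon_i)\}e^Tz_i .$$

By (A1), $\bar\phi(x)=E\phi_i(x)$ is bounded and Lipschitz, and equals $-2f_0e^Tx+O(|x|^2)$. Lemma 1 and Proposition 1(b) give $\nu e^Tu+\sum_i\bar\phi(u_{-i})=O(d)$ w.o.p.

Put $D_i=\phi_i(u_{-i})-\bar\phi(u_{-i})$, and define $D_i^j$ in the same way with $u_{-ij}$. Then $ED_i^2\le CE\min(1,|u_{-i}|)\to0$. Conditional centering gives, for $i\ne j$,

$$ED_iD_j=E(D_i-D_i^j)(D_j-D_j^i).$$

By (7) and Proposition 1(b), w.o.p.

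$$|D_i-D_i^j|\le2|e^Tz_i|\,1\{|\epsilon_i-z_i^Tu_{-ij}|\le Cd/n\}+Cd/n .$$

Given $u_{-ij}$, this bound and its counterpart for $j$ are independent, and each has mean $O(d/n)$. Therefore $E(\sum_iD_i)^2=o(n)+O(d^2)=o(n)$. ∎

**Proof of Theorem 2.** Let $W_{ij}=\frac12\{\nu a^T(u_{-i}-u_{-j})\}^2$, and let $\bar W$ be the average over pairs $i<j$. Then $\hat V/V=(1-1/n)^2\bar W$. For fixed $m$, exchangeability and Jensen's inequality give

$$E|\bar W-\Lambda|\le E\Big|\frac1m\sum_{k=1}^mW_{2k-1,2k}-\Lambda\Big| . \tag{22}$$

Apply Proposition 1, with $C_1=4m$, to the base sample of observations $i>2m$. Let $u^\circ$ be its fit. Let $v$ be its vector $v_{\mathcal E}$, set to zero if the conclusions of the proposition fail. Extend $\rho$ to $\mathbb R^p$ with the same Lipschitz constant. For $i\le2m$ we have, w.o.p.,

$$\nu a^T(u_{-i}-u^\circ)=v^Th^{(i)}+\rho(h^{(i)}),\qquad h^{(i)}=\sum_{j\le2m,\ j\ne i}\psi_j^{(i)}z_j\in\mathcal U,$$

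where $\psi^{(i)}$ is the vector in (5) for the fit $u_{-i}$.

Let $\mathcal F$ be the event that $|\epsilon_j-z_j^Tu^\circ|\le Cd/n$ for some $j\le2m$, with $C$ large. Given the base sample and all the curves, it has probability $O(d/n)$. By Proposition 1(b), its contribution to $EW_{12}$ is $O(d^2/n)=o(1)$.

Outside $\mathcal F$, Proposition 1(b) shows that $\psi_j^{(i)}=\operatorname{sign}(\epsilon_j-z_j^Tu^\circ)$. This equals $\operatorname{sign}(\epsilon_j)$ with probability tending to one.

Given the base sample, the variables $\rho(\sum_{j\le2m,\,j\ne i}\pm z_j)$ have the same mean for every $i$ and every fixed choice of signs, by symmetry. By (F1) their variances are $o(1)$. There are finitely many of them, so their largest difference is $o(1)$ in $L^2$.

Put $h_j=\operatorname{sign}(\epsilon_j)z_j$. Since $v^Tz_j$ has bounded fourth moment, these facts give

$$W_{2k-1,2k}=\tfrac12\{v^T(h_{2k}-h_{2k-1})\}^2+o(1)\quad\text{in }L^1 .$$

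Given $v$, the $m$ leading terms are independent, with mean $|v|^2$ and bounded variance. By Proposition 1(a), the right side of (22) is at most $Cm^{-1/2}+o(1)$, with $C$ independent of $m$. Letting $m\to\infty$ and using Theorem 1 proves the first assertion.

If $j^\alpha\gamma_j\to c$, Riemann sums give

$$d_k=\{1+o(1)\}(cf_0/\lambda)^{1/\alpha}\int_0^\infty(1+x^\alpha)^{-k}dx,\qquad k=1,2.$$

Integration by parts shows that $\int_0^\infty x^\alpha(1+x^\alpha)^{-2}dx=\alpha^{-1}\int_0^\infty(1+x^\alpha)^{-1}dx$. Hence $\Lambda\to\alpha$. ∎

**Proof of Theorem 3.** The terms of $S_n$ with $i=j$ vanish. For $i\ne j$, given the other $n-2$ observations, $\hat\beta_{-i}$ and $\hat\beta_{-j}$ are independent and identically distributed with mean $\hat\beta_{ij}$. With $\ell_j$ the $j$th coordinate functional,

$$S_n=\frac{n-1}2E\|\hat\beta_{-1}-\hat\beta_{-2}\|_\Gamma^2=\frac n{n-1}\sum_jE\hat V(\ell_j).$$

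Theorems 1 and 2 are uniform in $\ell$, and $\sum_jV(\ell_j)=d_2/(4nf_0^2)$. This gives both expressions for $S_n$. The risk bound follows by summing Theorem 1 over the $\ell_j$ for sample size $n-1$, since $\|\beta_\lambda-\beta_0\|_\Gamma^2\le\lambda J(\beta_0)/f_0=O(d/n)$. ∎

**Proof of Theorem 4.** For fixed $n$, the residuals of the truncated problem converge to those of (2). We may thus choose $p(n)$ so large that, with probability tending to one, $\mathcal E\subset\hat{\mathcal E}$ and $\hat{\mathcal E}\setminus\mathcal E$ lies in the set counted in (19). Then $\hat{\mathcal E}$ is a neighbor of $\mathcal E$. By (18) and (20), $|\hat{\mathcal E}|/d\to1$ and $\Lambda_{\hat{\mathcal E}}-\Lambda\to0$ in probability.

For $c$ in the range of $U$, the functional $\beta\mapsto\sum_ic_i\int x_i\beta$ vanishes on $\mathcal H_0$. Computing its squared dual norm with respect to $J$ in two ways gives

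$$c^T\Sigma c=\sum_{j>L}\gamma_j\Big(\sum_ic_iz_{ij}\Big)^2 .$$

Since $B_j^{-1}=p$ for $j\le L$, it follows that $M_{\hat{\mathcal E}}\to(\lambda/f_0)U(U^T\Sigma U)^{-1}U^T$ as $p\to\infty$. Thus $\Lambda_{\hat{\mathcal E}}\to\hat\Lambda$ for fixed $n$. Enlarging $p(n)$ if necessary, we obtain $\hat\Lambda-\Lambda\to0$ in probability.

The summands $\operatorname{sign}(\epsilon_i)e^Tz_i$ in Theorem 1 have mean zero, unit variance and bounded fourth moment. Lyapunov's theorem, Theorem 2 and Slutsky's lemma complete the proof. ∎
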